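# Multigrid solvers with hybrid smoothing for high-degree isogeometric discretizations of the second biharmonic problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the hybrid smoother that Sogn and Takacs use for the second biharmonic problem with a zero-order term. It places one step of the subspace corrected mass smoother between a forward and a backward Gauss–Seidel sweep, and its robustness in the spline degree $p$ has been an experimental observation. We consider maximally smooth splines of degree $p\ge3$ on one regularly parameterized patch, uniformly refined quasi-uniform grids, and a sufficiently damped mass step. We prove a V-cycle convergence estimate that is independent of $p$, the number of levels, the scaling of the zero-order term, and the ordering of the unknowns. No regularity beyond $H^2$ is assumed. The reason is that, as $p$ grows, every fine-grid B-spline approaches the coarse space, even at the boundary, and so does every Gauss–Seidel correction. The same fact limits the method: for a fixed geometry and $p\to\infty$, the sweeps no longer compensate for the geometry dependence of the mass smoother.

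## 1 Introduction

We study multigrid solvers for isogeometric discretizations of the problem
$$
\beta u+\Delta^2u=f\quad\text{in }\Omega,\qquad u=\Delta u=0\quad\text{on }\partial\Omega, \tag{1.1}
$$
where $\beta\ge0$ is a constant and $\Omega\subset\mathbb R^d$ is the image of the unit cube under a geometry function.

Sogn and Takacs [13] have analyzed a solver for (1.1) based on the subspace corrected mass smoother from [9]. Using the framework of [3], they bound the contraction number by $1-1/(CL)$, where $L$ is the number of levels and $C$ is independent of $\beta$ and of the spline degree $p$. That smoother ignores the geometry function and becomes slow on distorted domains. Gauss–Seidel smoothing takes the geometry into account, but fails for large $p$. For uniform grids, this failure has been explained by spectral analysis, see [7, 10].

On nontrivial domains, the experiments in [12, 13] therefore use a *hybrid smoother*: a forward Gauss–Seidel sweep, a mass smoothing step, and a backward sweep. The iteration counts suggest that it inherits the strengths of both ingredients. We are not aware of a degree-independent estimate for it. In this paper, we ask what the two sweeps do when $p$ is large. Can they spoil the work of the mass smoother, and do they keep compensating for the geometry?

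It does not suffice to note that the sweeps are contractions. That argument gives a two-grid estimate if the mass step is adjacent to the coarse-grid correction, as in the variant from [14]. In the hybrid smoother, a sweep lies between the two and might make the smoothed error rough again. The usual bound on this effect counts overlapping B-splines and loses a power of $p$.

Under the assumptions of Section 2 and the damping condition (3.2), we show that the answer to both questions is negative. In the following summary, $\theta>0$ is a small constant.

- A Gauss–Seidel sweep, in any order, changes the error by an element of the *coarse* space, up to $cp^{-\theta}$ times the energy norm of the error (Theorem 4.1 and Corollary 4.1).
- The contraction number of the V-cycle with hybrid smoothing is at most $1-1/C$, where $C$ is independent of $p$, $\beta$, $L$ and the ordering (Theorem 5.1).
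- This contraction number is at least $\rho_M^2-cp^{-\theta}$, where $\rho_M$ is the two-grid contraction number for the mass smoother alone. Consequently, the method is not robust in the degree and the geometry simultaneously, not even among conformal maps (Theorem 5.2 and Corollary 5.1).

In the interior, the first statement is plausible, since B-splines of high degree resemble Gaussians that are much wider than a knot span, cf. Curry and Schoenberg [5]. At the boundary, however, they are about $p$ times *narrower* than a knot span. There they resemble sums of exponentials whose exponents are proportional to the reciprocals of the knots. We show that the coarse knots alone suffice to approximate them, for the reason behind the Müntz–Szász theorem: the harmonic series diverges. Our use of Blaschke products is borrowed from the classical proofs of that theorem, cf. [1].

A second ingredient replaces regularity assumptions. Splines of high degree resolve the boundary so well that the usual approximation property holds up to a defect of size $p^{-\theta}$ (Theorem 4.2). We sum these defects over the levels with a strengthened Cauchy–Schwarz inequality of the kind used by Bramble and Pasciak [2].

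Section 2 contains the discretization and Section 3 the solver. The two approximation results are shown in Section 4 and the convergence results in Section 5. In Section 6, we relate the results to the published experiments.

## 2 Model problem and its discretization

### 2.1 The variational problem

Let $\mathbf G:\widehat\Omega=(0,1)^d\to\Omega$ be a bijection of class $W^{3,\infty}$ whose Jacobian has a bounded inverse. We identify functions on $\Omega$ with their pull-backs. The norms of $L^2(\widehat\Omega)$ and $H^r(\widehat\Omega)$ are denoted by $\|\cdot\|$ and $\|\cdot\|_r$. We also write $\|\cdot\|$ for the norm of $L^2(0,1)$. On $V:=H^2(\widehat\Omega)\cap H^1_0(\widehat\Omega)$, we use
$$
m(u,v):=(u,v)_{L^2(\Omega)},\quad b(u,v):=(\Delta u,\Delta v)_{L^2(\Omega)},\quad a:=b+\beta m,\quad \|u\|_A^2:=a(u,u).
$$
By the chain rule, $b(u,v)=\sum_{|\alpha|,|\gamma|\le2}\int_{\widehat\Omega}c_{\alpha\gamma}\,\partial^\alpha u\,\partial^\gamma v$ with Lipschitz continuous coefficients. As in [13, Section 2.1], see also [8, Theorem 3.2.1.2], we have
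$$
m(u,u)\simeq\|u\|^2,\qquad b(u,u)\simeq\|u\|_2^2\simeq\sum_{k=1}^d\|\partial_k^2u\|^2\qquad\forall\,u\in V. \tag{2.1}
$$
Let $\mathcal B$ be the self-adjoint operator with $m(\mathcal Bu,v)=b(u,v)$, and let $D(\mathcal B)\subset V$ be its domain.

**Lemma 2.1.** *For $v\in V\cap H^3(\widehat\Omega)$ and $z\in V$, we have $|b(v,z)|\le c\,(\|v\|_2\|v\|_3\|z\|_1\|z\|_2)^{1/2}$.*

*Proof.* Let $x=\|v\|_3\|z\|_1$ and $y=\|v\|_2\|z\|_2$. We integrate the terms with $|\gamma|=2$ by parts once and use the trace inequality $\|g\|_{L^2(\partial\widehat\Omega)}^2\le c\|g\|\|g\|_1$. This gives $|b(v,z)|\le c(x+\sqrt{xy})$, which suffices if $x\le y$. Otherwise, we use $|b(v,z)|\le cy$. ∎

### 2.2 Discretization

The grids on the levels $\ell=0,\dots,L$ arise from a tensor product grid by repeatedly bisecting all knot spans. On level $\ell$, the spans have lengths in $[h_\ell/c_q,h_\ell]$, where $h_\ell=2^{-\ell}h_0\le1$. Let $V_\ell\subset V$ be the space of tensor product splines of degree $p\ge3$ and maximum smoothness that vanish on the boundary. Let $P_\ell$ be the $a$-orthogonal projector onto $V_\ell$.

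We use the B-spline basis for open knot vectors. For $v=\sum_iv_iB_i\in V_\ell$, we set
$$
|\underline v|^2:=\sum_iv_i^2,\qquad \|v\|_{D_\ell}^2:=\sum_iv_i^2\|B_i\|_A^2 .
$$
The second norm is induced by the diagonal of the system matrix. For $v\in V$, we set $\|v\|_{X_\ell}^2:=\|v\|_A^2+h_\ell^{-4}\|v\|^2$.

**Notation 2.1.** The generic constants $c>0$ and $\theta\in(0,1)$, and those hidden in $\simeq$, depend only on $d$, $c_q$ and $\mathbf G$. "For large $p$" means for $p\ge p_0$, where $p_0$ is such a constant. In Lemma 3.1 and Theorem 5.1, constants may also depend on the damping parameter $\tau$.

We collect some known estimates. For a univariate grid with spans of length at most $h$, let $\Pi$ map $f\in H^2(0,1)\cap H_0^1(0,1)$ to the spline in $H^1_0(0,1)$ whose second derivative is the $L^2$-projection of $f''$ onto the splines of degree $p-2$. For $2\le r\le p+1$,
$$
\|(f-\Pi f)''\|\le\min\{(h/\pi)^{r-2},\,c_rp^{2-r}\}\,\|f^{(r)}\|,\qquad \|f-\Pi f\|\le (h/\pi)^2\|(f-\Pi f)''\|. \tag{2.2}
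$$
The first estimate combines [11, Theorem 1] with polynomial approximation [4], and the second follows from [11, Theorem 1] by duality. By [13, Theorems 4.7 and 4.8], there are linear operators $Q_\ell:V\to V_\ell$ with
$$
\|Q_\ell u\|\le\|u\|,\qquad\|Q_\ell u\|_2\le c\|u\|_2,\qquad\|u-Q_\ell u\|\le ch_\ell^2\|u\|_2. \tag{2.3}
$$
Markov's inequality on each element gives
$$
\|v\|_{r+1}\le cp^2h_\ell^{-1}\|v\|_r\qquad\forall\,v\in V_\ell,\quad r=0,1,2. \tag{2.4}
$$
The standard B-spline identities that we use can be found in [6].

**Lemma 2.2.** *For $v\in V_\ell$, we have $(\beta+h_\ell^{-4})^{1/2}h_\ell^{d/2}|\underline v|+\|v\|_{X_\ell}\le cp^{d+2}\|v\|_{D_\ell}$.*

*Proof.* A univariate B-spline whose support has length $s\in[h_\ell/c_q,(p+1)h_\ell]$ has the integral $s/(p+1)$. So its $L^2$-norm is at least $s^{1/2}/(p+1)$. Friedrichs' inequality on the support then yields $(\beta+h_\ell^{-4})h_\ell^d\le cp^{2d+4}\|B_i\|_A^2$, which bounds the first term. Convexity gives $v^2\le\sum_iv_i^2B_i$, hence $\|v\|^2\le h_\ell^d|\underline v|^2$. Finally, $\|v\|_A^2\le(p+1)^d\|v\|_{D_\ell}^2$, because at most $(p+1)^d$ B-splines are active on any element. ∎

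**Lemma 2.3.** *If $i\le\ell$ and $\beta h_i^4\le16$, then $\|P_iz\|_A\le cp\,2^{-(\ell-i)/2}\|z\|_{X_\ell}$ for all $z\in V$.*

*Proof.* For $v\in V_i$, we estimate $b(v,z)$ by Lemma 2.1, (2.4) and $\|z\|_1\le ch_\ell\|z\|_{X_\ell}$. Moreover, $\beta|m(v,z)|\le c\beta^{1/2}h_\ell^2\|v\|_A\|z\|_{X_\ell}$ and $\beta^{1/2}h_\ell^2\le4^{1-(\ell-i)}$. ∎

## 3 The multigrid solver

We describe all steps by their action on the error $e\in V_L$. Adjoints and operator norms refer to $a(\cdot,\cdot)$.

A *forward sweep* $\mathcal G_\ell$ visits each basis function $B_i$ of $V_\ell$ once, in an arbitrary fixed order, and replaces $e$ by $e-a(e,B_i)\|B_i\|_A^{-2}B_i$. The *backward sweep* is $\mathcal G_\ell^*$.

For the *mass smoother*, each univariate space is split into the space $S^0$ of splines whose derivatives of even order less than $p$ vanish at both end points, and its $L^2$-orthogonal complement $S^1$. This induces a splitting $v=\sum_{\alpha\in\{0,1\}^d}v_\alpha$ of $v\in V_\ell$. Let $\sigma=144\,h_{\ell,\min}^{-4}$, where $h_{\ell,\min}$ is the length of the smallest span, and let
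$$
l_\ell(v,v):=\sum_\alpha\Big(\beta\|v_\alpha\|^2+\sum_{k:\,\alpha_k=0}\sigma\|v_\alpha\|^2+\sum_{k:\,\alpha_k=1}\|\partial_k^2v_\alpha\|^2\Big).
$$
A smoothing step is $\mathcal S_\ell e:=e-s$, where $s\in V_\ell$ solves $l_\ell(s,v)=\tau a(e,v)$ for all $v\in V_\ell$. We have
$$
h_\ell^{-4}\|v\|^2\le l_\ell(v,v)\le c\|v\|_{X_\ell}^2\qquad\forall\,v\in V_\ell. \tag{3.1}
$$
The upper bound is part of [13, Theorem 5.2]. The lower bound holds because $\|v\|\le h_\ell^2\|v''\|$ on $S^1$ by [13, Theorem 4.4]. We assume throughout that the damping parameter $\tau>0$ satisfies
$$
\tau\|v\|_A^2\le l_\ell(v,v)\qquad\forall\,v\in V_\ell,\quad\ell=1,\dots,L. \tag{3.2}
$$
By [13, Theorem 5.2], this is true for all $\tau\le1/c$. It implies $0\le\mathcal S_\ell\le I$.

The *hybrid smoother* is $\mathcal H_\ell:=\mathcal G_\ell^*\mathcal S_\ell\mathcal G_\ell$. On the coarsest level, we solve exactly and set $\mathcal H_0:=I-P_0$. The V-cycle with one pre- and one post-smoothing step has the iteration operator $\mathcal H_L\cdots\mathcal H_1\mathcal H_0\mathcal H_1\cdots\mathcal H_L$. Its contraction number is
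$$
\rho_H=\|\mathcal H_0\mathcal H_1\cdots\mathcal H_L\|_A^2.
$$

**Lemma 3.1.** *Let $\ell\ge1$, $e\in V_L$, $f:=e-\mathcal G_\ell e$, $z:=e-\mathcal H_\ell e$ and $\eta^2:=\|e\|_A^2-\|\mathcal H_\ell e\|_A^2$. Then*

*(a) $\|f\|_{D_\ell}^2=\|e\|_A^2-\|e-f\|_A^2\le\eta^2$ and $\|f\|_A^2\le2a(e,f)$,*

*(b) $\|z\|_A\le\eta$ and $\|f\|_{X_\ell}+\|z\|_{X_\ell}\le cp^{d+2}\eta$,*

*(c) $|a(e-f,v)|\le c\eta\|v\|_{X_\ell}$ for all $v\in V_\ell$.*

*Proof.* Each step of a sweep is an orthogonal projection and lowers the squared energy norm by $f_i^2\|B_i\|_A^2$. This gives (a). In the same way, the correction $g$ of the backward sweep satisfies $\|g\|_{D_\ell}\le\eta$. The correction $s$ of the mass step lowers the squared norm by $2l_\ell(s,s)/\tau-\|s\|_A^2\ge l_\ell(s,s)/\tau$. With (3.1) and (3.2), we obtain (c) and $\|s\|_{X_\ell}\le c\eta$. Now (b) follows from $(I-\mathcal H_\ell)^2\le I-\mathcal H_\ell^2$, from $z=f+s+g$ and from Lemma 2.2. ∎

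## 4 Approximation error estimates

### 4.1 Approximation of univariate B-splines on the coarser grid

Let $0=t_0<\dots<t_n=1$ be one of the univariate grids on a level $\ell\ge1$, and let $h=h_\ell$. We set $t_i=0$ for $i<0$ and $t_i=1$ for $i>n$. The spline space $S$ is spanned by $B_1,\dots,B_{n+p}$, where $B_j$ has the knots $t_{j-p-1},\dots,t_j$. The coarse space $S_c$ has the break points $t_{2i}$. Neither space carries boundary conditions.

We use the truncated powers $\phi_t(x):=(1-x/t)_+^p$ and the norm
$$
\|f\|_*^2:=(p/h)\|f\|^2+(h/p)^3\|f''\|^2,
$$
and we write $\operatorname{dist}(f)$ for the distance from $f$ to $S_c$ in this norm. The first lemma is a finite-degree substitute for the Müntz–Szász theorem.

**Lemma 4.1.** *Let $h/c_q\le t\le1$ and $2t\le T_1<\dots<T_K\le ph$ with $T_{k+1}-T_k\ge T_K/p$. Assume that each $T_k$ is a coarse break point or satisfies $T_k\ge1$. Then*
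$$
\operatorname{dist}(\phi_t)\le c\,(t/h)^{1/2}\exp\Big(-\sum_{k=1}^K\frac t{T_k}\Big)+c\,(2p)^{2K}\exp\Big(-\frac{pt}{6T_K}\Big).
$$

*Proof.* For complex $\zeta$ with $|\zeta|\le1$, let $\lambda=1-\zeta$ and let $\Phi(\zeta)$ be the function $x\mapsto\lambda(1-\lambda x/t)^p$ on $(0,t/2)$. Since $2\operatorname{Re}\lambda\ge|\lambda|^2$, we have
$$
|1-\lambda y|^2\le1-y(1-y)|\lambda|^2\le e^{-y|\lambda|^2/2}\qquad\text{for }0\le y\le1/2.
$$
By integration, the norm $\|\Phi(\zeta)\|_*$, taken over $(0,t/2)$, is at most $c(t/h)^{1/2}$.

Let $\zeta_k=1-t/T_k\in[1/2,1)$ and $\Theta(\zeta)=\prod_k(\zeta_k-\zeta)/(1-\zeta_k\zeta)$. Define
$$
g:=\phi_t+\sum_{k=1}^Kg_k\phi_{T_k},\qquad g_k:=\frac{t\,\Theta(0)}{T_k\,\zeta_k\,\Theta'(\zeta_k)}.
$$
Then $g-\phi_t\in S_c$. On $(0,t/2)$, the residue theorem gives
$$
g=\frac{\Theta(0)}{2\pi i}\oint_{|\zeta|=1}\frac{\Phi(\zeta)}{\zeta\,\Theta(\zeta)}\,d\zeta .
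$$
Since $|\Theta|=1$ on the circle and $\Theta(0)=\prod_k(1-t/T_k)$, this interval contributes the first term of the estimate.

The inequality $|\zeta_i-\zeta_k|/(1-\zeta_i\zeta_k)\ge|T_i-T_k|/(T_i+T_k)\ge1/(2p)$ for $i\ne k$ shows $|g_k|\le(2p)^K$. For $t\le T\le T_K$, we have $|\phi_T(x)|+(h/p)^2|\phi_T''(x)|\le ce^{-(p-2)x/T_K}$. So the norm of $\phi_T$ over $(t/2,1)$ is at most $cp^{1/2}e^{-pt/(6T_K)}$, which yields the second term. ∎

We fix $N:=d+7$ and $\theta_0:=1/(50c_q)$ and distinguish two cases:

- Case I: $n\ge p^{1/10}$. We set $J:=\min\{n,\lfloor p^{3/4}\rfloor\}$.
- Case II: $n<p^{1/10}$. We set $J:=2\lceil p^{1/10}\rceil$.

For large $p$ and $1\le i\le\min\{J,n-1\}$, Lemma 4.1 gives
$$
\operatorname{dist}(\phi_{t_i})\le p^{-2\theta_0i}\quad\text{in Case I},\qquad\operatorname{dist}(\phi_{t_i})\le e^{-p^{1/3}}\quad\text{in Case II}. \tag{4.1}
$$
Indeed, in Case I we continue the coarse grid beyond $1$ with spacing $2h$ and take all its points in $[2t_i,p^{1/10}t_i]$. Then
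$$
\sum_k\frac{t_i}{T_k}\ge\frac{i}{2c_q}\log\frac{p^{1/10}}c,\qquad K\le cp^{0.85},\qquad T_K\le p^{0.85}h,\qquad \frac{pt_i}{T_K}\ge p^{0.9}.
$$
In Case II, we take $\lceil p^{1/2}\rceil$ equidistant points in $[2,3]$ and use $c_qt_i\ge h\ge p^{-1/10}$.

Every $v\in S$ is, in a unique way, the sum of a polynomial and $\sum_{i=1}^{n-1}\alpha_i(v)\phi_{t_i}$. The representation of $B_j$ as a divided difference shows that $\alpha_i(B_j)=0$ unless $i\le j\le i+p+1$, and that
$$
|\alpha_i(B_j)|\le\frac{t_j}{t_i}\prod_{1\le k\le j,\ k\ne i}\frac{t_i}{|t_i-t_k|}. \tag{4.2}
$$
For $i\le j\le n$, quasi-uniformity turns this into
$$
|\alpha_i(B_j)|\le\frac{c_qj}{i}\,\frac{(c_qi)^{j-1}}{(i-1)!\,(j-i)!}\le c_qe^{c_qi}\,\frac{(2c_qi)^{j-i}}{(j-i)!}. \tag{4.3}
$$
Let $i_0:=\lceil N/\theta_0\rceil$. In Case I, for large $p$, $i\le i_0$ and $1\le k\le n$, we deduce
$$
\sum_{j\ge k}|\alpha_i(B_j)|\le c^k/k!. \tag{4.4}
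$$
Here we have used that each factor in (4.2) that belongs to a knot with index larger than $n$ is at most $1/2$.

The first $i_0$ truncated powers are only approximated at a low algebraic rate. Their coefficients therefore have to be bounded by the function itself.

**Lemma 4.2.** *In Case I, for large $p$, $i\le i_0$, $r\in\{0,2\}$ and $v\in S$, we have*
$$
|\alpha_i(v)|\le p^{\theta_0}(p/h)^{1/2-r}\|v^{(r)}\|+p^{-N}|\underline v|.
$$

*Proof.* Let $w(y)=v(hy/p)$ and $\mu=\max_{j\le2p}|v_j|$. On $[0,p/c_q]$, the function $w$ is a polynomial, and the differentiation formula for B-splines gives $|w^{(k)}|\le(2c_q)^k\mu$. Let $M=\lceil(N+4)\log p\rceil$ and $Y=M/(2e^2c_q)$. The Taylor polynomial $q$ of $w$ of degree $M-1$ at $0$ satisfies $|w-q|\le e^{-M}\mu$ on $[0,Y]$. On this interval, the inequalities of V. A. Markov and Nikolskii state that
$$
\|q^{(k)}\|_\infty\le\frac{(2M^2/Y)^k}{k!}\|q\|_\infty,\qquad\|q\|_\infty\le MY^{-1/2}\|q\|_{L^2(0,Y)}.
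$$
Hence
$$
|w^{(k)}(0)|\le cM\,\frac{(cM)^k}{k!}\big(\|w\|_{L^2(0,Y)}+e^{-M}\mu\big)\qquad\text{for }k<M.
$$
Let $e_k$ denote the elementary symmetric polynomials. For $j\le p/2$, Marsden's identity gives
$$
v_j=\sum_{k<j}\frac{(p-k)!}{p!}\,e_k(t_1,\dots,t_{j-1})\,v^{(k)}(0).
$$
As $\sum_ke_k(1,\dots,j-1)=j!$, it follows that $|v_j|\le2^jj!\max_{k<j}|w^{(k)}(0)|$. We use this bound for $j\le J_1:=\lceil\varepsilon M\rceil$, where $0<\varepsilon<1$, and $|v_j|\le\mu$ for the remaining indices. With (4.4), we obtain
$$
|\alpha_i(v)|\le cM(c/\varepsilon)^{J_1}\big(\|w\|_{L^2(0,Y)}+e^{-M}\mu\big)+\frac{c^{J_1}}{J_1!}\,\mu.
$$
We fix $\varepsilon$ such that $(N+4)\,\varepsilon\log(c/\varepsilon)\le\theta_0/4$. The factor $c^{J_1}/J_1!$ decays faster than any power of $p$. So, for large $p$,
$$
|\alpha_i(v)|\le p^{\theta_0/2}\|w\|_{L^2(0,Y)}+p^{-N-3}\mu.
$$
This proves the case $r=0$. For $r=2$, we first subtract from $v$ its linear Taylor polynomial at $0$. This leaves $\alpha_i(v)$ unchanged, increases $\mu$ at most by a factor $cp^2$, and ensures $\|w\|_{L^2(0,Y)}\le Y^2\|w''\|_{L^2(0,Y)}$. ∎

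Next, we treat the B-splines that are not among the first or last $J$.

**Lemma 4.3.** *Let $p$ be large, let $v=\sum_{J<j\le n+p-J}v_jB_j$, and let $\Pi$ refer to the coarse grid. Then $\|(v-\Pi v)^{(r)}\|\le cp^{2-N}h^{1/2-r}|\underline v|$ for $r\in\{0,2\}$.*

*Proof.* Let $\rho=Jh/(4c_q)$ in Case I and $\rho=1/2$ in Case II. For any $x$, each of the B-splines under consideration has at least $J/2$ knots at distance at least $\rho$ from $x$. In Case I, this holds because it has at least $J+1$ distinct knots. In Case II, it has at least $J/2$ knots at each end point.

Let $k=20(N+2)$, and let $x$ not be a knot. The divided difference of $(\cdot-x)_+^{p-k}$ at the $p+2$ knots $t_\nu$ of $B_j$ is the sum of the residues of $(z-x)^{p-k}/\prod_\nu(z-t_\nu)$ to the right of $x$. Integrating along $z=x+iy$ and substituting $y=\rho/s$, we obtain
$$
|B_j^{(k)}(x)|\le(p+1)h\,p^k\int_{\mathbb R}\frac{|y|^{-k-2}\,dy}{(1+\rho^2/y^2)^{J/4}}
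=\frac{(p+1)h\,p^k}{\rho^{k+1}}\int_{\mathbb R}\frac{|s|^k\,ds}{(1+s^2)^{J/4}}\le chW^{-k-1},
$$
where $W:=\rho\sqrt J/p$. Counting overlaps gives $\|v^{(k)}\|\le cp\,h^{3/2}W^{-k-1}|\underline v|$.

If $J=\lfloor p^{3/4}\rfloor$, then $cW\ge p^{1/8}h$. Otherwise, $cW\ge p^{1/20}/p$. In both situations, $cW\ge p^{1/20}h_*$ with $h_*:=\min\{h,1/p\}\ge h/p$. So (2.2) yields
$$
\|(v-\Pi v)''\|\le ch_*^{k-2}\|v^{(k)}\|\le cp^{4-k/20}h^{-3/2}|\underline v|.
$$
The case $r=0$ follows from the second estimate in (2.2). ∎

**Lemma 4.4.** *For large $p$, there is a linear map $\mathcal I:S\cap H_0^1\to S_c\cap H_0^1$ with*
$$
\|(v-\mathcal Iv)^{(r)}\|\le cp^{-\theta_0}\|v^{(r)}\|+cp^{2-N}h^{1/2-r}|\underline v|\qquad\text{for }r\in\{0,2\}.
$$

*Proof.* We split $v=v^-+v^0+v^+$, where $v^-$ and $v^+$ contain the first and the last $J$ terms of the B-spline expansion. We apply $\Pi$ to $v^0$, and we project $v^\pm$ onto $S_c\cap H_0^1$ orthogonally with respect to $\|\cdot\|_*$. By Lemma 4.3 and symmetry, only $v^-$ remains to be estimated.

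Since $\|f\|_\infty\le c\|f\|_*$ and $\|\phi_{t_2}\|_*\le c$, boundary values can be corrected with $\phi_{t_2}$ and its counterpart at $x=1$. So the projection error is at most $c\operatorname{dist}(v^-)$. In view of $\|f^{(r)}\|\le(p/h)^{r-1/2}\|f\|_*$, it suffices to show
$$
\sum_{i\le\min\{J,n-1\}}|\alpha_i(v^-)|\operatorname{dist}(\phi_{t_i})\le cp^{-\theta_0}(p/h)^{1/2-r}\|v^{(r)}\|+cp^{-N}|\underline v|.
$$
In Case II, (4.2) gives $|\alpha_i(v^-)|\le Jp^J|\underline v|$, and (4.1) applies. In Case I, (4.3) gives $|\alpha_i(v^-)|\le c^i|\underline v|$. By (4.1), the terms with $i>i_0$ thus contribute at most $p^{-N}|\underline v|$. For $i\le i_0$, (4.4) gives $|\alpha_i(v^-)-\alpha_i(v)|\le p^{-N}|\underline v|$, and we conclude with Lemma 4.2 and (4.1). ∎

### 4.2 The multivariate case

**Theorem 4.1.** *For $\ell\ge1$ and $v\in V_\ell$, we have*
$$
\|(I-P_{\ell-1})v\|_A\le cp^{-\theta_0}\big(\|v\|_A+\|v\|_{D_\ell}\big).
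$$
*In particular, $\|(I-P_{\ell-1})B_i\|_A\le cp^{-\theta_0}\|B_i\|_A$ for every basis function of $V_\ell$.*

*Proof.* We may assume that $p$ is large. For each direction, let $K_r$ be the Gram matrix of the $r$-th derivatives of the B-splines in $H^1_0$, and let $E$ be the matrix of $I-\mathcal I$. Lemma 4.4, convexity and the differentiation formula give, with $h=h_\ell$,
$$
E^TK_rE\le cp^{-2\theta_0}K_r+cp^{4-2N}h^{1-2r}I,\qquad K_0\le hI,\qquad K_2\le cp^4h^{-3}I.
$$
Up to signs, $I-\mathcal I\otimes\dots\otimes\mathcal I$ is a sum of $2^d-1$ tensor products with factors $I$ and $I-\mathcal I$, each having at least one factor of the second kind. Kronecker products preserve the order of positive semidefinite matrices. So $\tilde v:=(\mathcal I\otimes\dots\otimes\mathcal I)v\in V_{\ell-1}$ satisfies
$$
\|\partial_k^r(v-\tilde v)\|^2\le cp^{-2\theta_0}\|\partial_k^rv\|^2+cp^{8-2N}h^{d-2r}|\underline v|^2\qquad\text{for }r\in\{0,2\}.
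$$
The statement follows from (2.1), Lemma 2.2 and $N=d+7$. ∎

By Lemma 3.1(a), the correction of a sweep satisfies $\|f\|_A+\|f\|_{D_\ell}\le3\|e\|_A$. As the ordering is arbitrary, we obtain the following statement.

**Corollary 4.1.** *Both $\|(I-P_{\ell-1})(I-\mathcal G_\ell)\|_A$ and $\|(I-P_{\ell-1})(I-\mathcal G_\ell^*)\|_A$ are bounded by $cp^{-\theta_0}$.*

### 4.3 An approximation property without regularity assumptions

We first quantify the additional resolution at the boundary, using Schoenberg's variation diminishing operator.

**Lemma 4.5.** *Consider a univariate grid with spans of length at most $h$, and let $h\le\delta\le1$. Let $\varphi$ be Lipschitz continuous on $[0,1]$ and zero on $(\delta,1]$. Its $L^2$-distance from the maximally smooth splines of degree $q\ge2$ is at most $cq^{-1/8}\delta^{1/2}(\|\varphi\|_\infty+\delta\|\varphi'\|_\infty)$.*

*Proof.* We normalize the last factor to $1$. In this proof, $B_j$ has degree $q$. Let $\xi_j$, $\sigma_j^2$ and $R_j$ be the mean, the variance and the range of the knots $t_{j-q},\dots,t_{j-1}$. Then $\sigma_j^2\le R_j\xi_j$. Since the gaps are at most $h$, we also have $q\xi_j\ge R_j^2/(2h)$. Hence $\sigma_j^2\le(2qh)^{1/2}\xi_j^{3/2}$. Marsden's identity and Jensen's inequality yield
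$$
E(x):=\sum_j(\xi_j-x)^2B_j(x)=\sum_j\frac{\sigma_j^2}{q-1}B_j(x)\le c\,(h/q)^{1/2}\big(x^2+E(x)\big)^{3/4}.
$$
With $X=\max\{x,\delta\}\ge h$, this implies $E(x)\le cq^{-1/2}X^2$. Moreover, $|\varphi(\xi)-\varphi(x)|\le2|\xi-x|/X$ for all $\xi\in[0,1]$. So the spline $s=\sum_j\varphi(\xi_j)B_j$ satisfies $\|\varphi-s\|_\infty\le cq^{-1/4}$.

Let $k$ be the last index with $\xi_k\le\delta$. Using $t_k\le q\xi_k+h$, we get
$$
\|s\|_{L^1}\le\sum_{j\le k}\frac{t_j-t_{j-q-1}}{q+1}=\frac{q\xi_k+t_k}{q+1}\le3\delta.
$$
Hence $\|\varphi-s\|^2\le\|\varphi-s\|_\infty\|\varphi-s\|_{L^1}\le cq^{-1/4}\delta$. ∎

**Lemma 4.6.** *For $\ell\ge0$ and $u\in D(\mathcal B)$, we have $\inf_{v\in V_\ell}\|u-v\|_2\le ch_\ell^2\|\mathcal Bu\|+cp^{-\theta}\|u\|_2$.*

*Proof.* We may assume that $p$ is large. Let $h=h_\ell$, $\Lambda=p^{1/80}$ and $\delta=\Lambda h$. If $\delta>1/4$, let $\chi=0$. Otherwise, let $\chi:[0,1]\to[0,1]$ be smooth, zero near the end points and one on $[\delta,1-\delta]$, with $|\chi^{(j)}|\le c\delta^{-j}$ for $j\le3$.

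Fix a smooth even function $\psi:\mathbb R\to[0,1]$ that is one on $[-1/2,1/2]$ and zero outside $[-1,1]$. For $\lambda\in\{1,\Lambda\}$, let $\Psi_\lambda$ be the Fourier multiplier with symbol $\psi(h\xi/\lambda)$ on $2$-periodic functions, and let $F_\lambda=I-\Psi_\lambda$. We apply these operators to functions on $(0,1)$ via odd extension. Define
$$
U:=I-\chi F_1-(1-\chi)F_\Lambda=\Psi_1+(1-\chi)(\Psi_\Lambda-\Psi_1).
$$
In Steps 1–3, all these operators act on one fixed variable $x_k$. A function $f\in V$ in the range of $F_\lambda$ satisfies $\|f\|_j\le ch^{2-j}\|f\|_2$ for $j=0,1$. Hence
$$
\|\partial^\alpha(\chi^if)-\chi^i\partial^\alpha f\|\le c\Lambda^{-1}\|f\|_2\qquad\text{for }|\alpha|\le2,\ i=1,2. \tag{4.5}
$$
In particular, $U$ is bounded on $V$ with respect to $\|\cdot\|_2$.

*Step 1: very high frequencies.* We split the $d$-variate sine series of $u$ into blocks $u_j$ with frequencies of modulus in $[2^j,2^{j+1})$. Lemma 2.1 gives $|b(u_i,u_j)|\le c2^{-|i-j|/2}\|u_i\|_2\|u_j\|_2$. For $0<s\le1/4$, let $\omega_j=\min\{1,(2^jh/\Lambda)^s\}$ and $u^\omega=\sum_j\omega_ju_j$. We use the familiar localization identity
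$$
b(u^\omega,u^\omega)=b\Big(u,\sum_j\omega_j^2u_j\Big)-\frac12\sum_{i,j}(\omega_i-\omega_j)^2\,b(u_i,u_j).
$$
Since $(\omega_i-\omega_j)^2\le s^2|i-j|^22^{s|i-j|}\omega_i\omega_j$, the last sum is bounded by $cs^2\|u^\omega\|_2^2$. We fix $s$ so small that this can be absorbed on the left.

In the first term on the right, the blocks with $2^jh\le1$ contribute at most $c\Lambda^{-s}\|u\|_2\|u^\omega\|_2$. The others contribute at most $ch^2\|\mathcal Bu\|\|u^\omega\|_2$. Therefore
$$
\|F_\Lambda u\|_2\le c\|u^\omega\|_2\le cR,\qquad R:=h^2\|\mathcal Bu\|+\Lambda^{-s}\|u\|_2.
$$

*Step 2: away from the faces $x_k\in\{0,1\}$.* This is a version of the classical tangential differentiation argument. We may assume $\delta\le1/4$. Let $f=F_1u$ and $g=\chi^2F_1f\in V$. By (4.5), up to errors bounded by $c\Lambda^{-1}\|u\|_2^2$, the numbers $b(\chi f,\chi f)$ and $b(u,g)$ are equal to
$$
\sum_{\alpha,\gamma}\int c_{\alpha\gamma}\chi^2\,(F_1\partial^\alpha u)\,\partial^\gamma f\qquad\text{and}\qquad\sum_{\alpha,\gamma}\int c_{\alpha\gamma}\chi^2\,\partial^\alpha u\,(F_1\partial^\gamma f),
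$$
respectively. Here $F_1$ acts on the derivatives of the odd extensions.

We extend $c_{\alpha\gamma}\chi^2$ by zero to $x_k\in(-1,0)$. The result is periodic in $x_k$, with Lipschitz constant at most $c/\delta$. The convolution kernel of $\Psi_1$ has a first absolute moment of at most $ch$. So the commutator of $F_1$ with such a function has norm at most $c/\Lambda$ on $L^2$. As $F_1$ is symmetric, we obtain
$$
\|\chi f\|_2^2\le c\|\mathcal Bu\|\|g\|+c\Lambda^{-1}\|u\|_2^2.
$$
The same commutator bound for the even extension of $\chi$ gives
$$
\|g\|\le\|F_1(\chi f)\|+c\Lambda^{-1}\|f\|\le ch^2\big(\|\chi f\|_2+\Lambda^{-1}\|u\|_2\big).
$$
Thus $\|\chi F_1u\|_2\le cR$. Together with Step 1 and (4.5), this shows $\|(I-U)u\|_2\le cR$.

*Step 3: approximation by splines.* We claim that, for $f\in H^2(0,1)\cap H^1_0(0,1)$ and $r\in\{0,2\}$,
$$
\|((I-\Pi)Uf)''\|\le cp^{-1/16}h^{r-2}\|f^{(r)}\|. \tag{4.6}
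$$
The part $\Psi_1f$ only contains frequencies up to $1/h$. Applying (2.2) with $p+1$ derivatives bounds its contribution by $\pi^{1-p}h^{r-2}\|f^{(r)}\|$.

The sine polynomial $g_0=(\Psi_\Lambda-\Psi_1)f$ satisfies $\|g_0\|\le ch^r\|f^{(r)}\|$ and $\|g_0^{(j)}\|_\infty\le c(\Lambda/h)^{j+1/2}\|g_0\|$. We apply Lemma 4.5 with $q=p-2$ to $((1-\chi)g_0)''$, separately at both end points. If $\chi=0$, we apply it once, with $1\le4\delta$ in place of $\delta$. This gives the bound
$$
cp^{-1/8}\delta^{3/2}(\Lambda/h)^{7/2}\|g_0\|=cp^{-1/16}h^{-2}\|g_0\|,
$$
and (4.6) follows.

By (4.6) and (2.2), the operator $(I-\Pi)U$ has norm at most $cp^{-1/16}$ both in $L^2(0,1)$ and in the $H^2$-seminorm. By (2.1), the same holds on $V$ with respect to $\|\cdot\|_2$. Hence $\Pi U$ is bounded on $V$, and $\|(I-\Pi U)u\|_2\le cR$.

Finally, the operators $\Pi U$ for the $d$ directions commute, and their product maps into $V_\ell$. A telescoping sum finishes the proof. ∎

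**Theorem 4.2.** *Let $\ell\ge1$ and $\beta h_\ell^4\le1$. For every $w\in V_\ell$ with $P_{\ell-1}w=0$, there is a $\tilde w\in V_\ell$ with*
$$
\|\tilde w\|_{X_\ell}\le c\|w\|_A\qquad\text{and}\qquad\|w-\tilde w\|_A\le cp^{-\theta}\|w\|_A.
$$

*Proof.* Let $h=h_\ell$, $\varepsilon=p^{-\theta}$ and $\mathcal A=\mathcal B+\beta$. For $u\in D(\mathcal B)$, take $v\in V_{\ell-1}$ from Lemma 4.6. By (2.3), we have $\|(I-Q_{\ell-1})(u-v)\|_A\le c\|u-v\|_2$. Since $P_{\ell-1}w=0$ and $\|\mathcal Bu\|\le c\|\mathcal Au\|$, it follows that
$$
|a(u,w)|\le c\big(h^2\|\mathcal Au\|+\varepsilon\|u\|_A\big)\|w\|_A. \tag{4.7}
$$
We expand $w$ in eigenfunctions of $\mathcal A$ and write $w=y+z$, where $y$ belongs to the eigenvalues up to $\varepsilon^2h^{-4}$. The choice $u=y$ in (4.7) gives $\|y\|_A\le c\varepsilon\|w\|_A$. The choice $u=\mathcal A^{-1}z$ gives $\|z\|\le ch^2\|w\|_A$. By (2.3), the function $\tilde w:=w-Q_\ell y=z+(I-Q_\ell)y$ has the desired properties. ∎

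## 5 The hybrid smoother and the overall convergence results

### 5.1 Robustness in the spline degree

**Theorem 5.1.** *Under the assumptions of Section 2 and condition (3.2), the V-cycle with one hybrid pre- and post-smoothing step satisfies*
$$
\rho_H\le1-\frac1C .
$$
*The constant $C$ depends only on $d$, $c_q$, $\mathbf G$ and $\tau$. It is independent of $p\ge3$, $L$, $h_0$, $\beta\ge0$ and the ordering of the unknowns.*

*Proof.* Let $e=e_L\in V_L$ with $\|e\|_A=1$. For $\ell=L,\dots,0$, define
$$
e_{\ell-1}=\mathcal H_\ell e_\ell,\qquad z_\ell=e_\ell-e_{\ell-1}\in V_\ell,\qquad\eta_\ell^2=\|e_\ell\|_A^2-\|e_{\ell-1}\|_A^2,
$$
and let $f_\ell=e_\ell-\mathcal G_\ell e_\ell$ for $\ell\ge1$. We have to bound $\eta^2:=\sum_\ell\eta_\ell^2=1-\|e_{-1}\|_A^2$ from below.

Let $\ell_0$ be the finest level with $\beta h_{\ell_0}^4\ge1$, or $\ell_0=0$ if there is none. Then
$$
\|P_\ell e_\ell\|_A\le c\eta_\ell\qquad\text{for }\ell\le\ell_0. \tag{5.1}
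$$
This is clear for $\ell=0$. For $1\le\ell\le\ell_0$, the norms $\|\cdot\|_{X_\ell}$ and $\|\cdot\|_A$ are equivalent, and Lemma 3.1 gives $\|P_\ell e_\ell\|_A^2=\|P_\ell(e_\ell-f_\ell)\|_A^2+\|f_\ell\|_{D_\ell}^2\le c\eta_\ell^2$. Unless indicated otherwise, the sums below run over the levels above $\ell_0$.

*Step 1: a summation estimate.* Let $\kappa_j=\min\{1,c\,p^{d+3}2^{-j/2}\}$ with a sufficiently large constant $c$. Then $\sum_{j\ge0}\kappa_j\le c\log p$. Assume that functions $x_\ell\in V_\ell$ and numbers $\xi_\ell$ satisfy
$$
\|P_ix_\ell\|_A\le\kappa_{\ell-i}\,\xi_\ell\qquad\text{for }\ell_0<i\le\ell. \tag{5.2}
$$
Then $\|\sum_\ell x_\ell\|_A^2\le2\sum_{i\le\ell}\kappa_{\ell-i}\xi_i\xi_\ell\le c\log p\sum_\ell\xi_\ell^2$. By Lemmas 3.1(b) and 2.3, the functions $z_\ell$ satisfy (5.2) with the numbers $\eta_\ell$. Since $e_\ell=e-\sum_{i>\ell}z_i$ and $\eta\le1$, we conclude that
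$$
\Big|\sum_\ell a(e_\ell,x_\ell)\Big|\le\Big\|\sum_\ell x_\ell\Big\|_A+\sum_{i>\ell}\kappa_{i-\ell}\,\eta_i\xi_\ell\le c\log p\,\Big(\sum_\ell\xi_\ell^2\Big)^{1/2}. \tag{5.3}
$$
By the same lemmas, we may take $x_\ell=f_\ell$ and $\xi_\ell=\|f_\ell\|_A+\eta_\ell$. As $\|f_\ell\|_A^2\le2a(e_\ell,f_\ell)$, this yields
$$
\Big(\sum_\ell\|f_\ell\|_A^2\Big)^{1/2}\le c\log p. \tag{5.4}
$$

*Step 2: large degrees.* Let $w_\ell=(P_\ell-P_{\ell-1})e_\ell$ and $W^2=\sum_{\ell=1}^L\|w_\ell\|_A^2$. We have $P_0e_{-1}=0$ and $(P_\ell-P_{\ell-1})e_{-1}=w_\ell-(I-P_{\ell-1})z_\ell$. Hence $\|e_{-1}\|_A\le W+\eta$.

For $\ell>\ell_0$, we take $\tilde w_\ell$ from Theorem 4.2 and set $y_\ell=w_\ell-\tilde w_\ell$. Then
$$
\|w_\ell\|_A^2=a(e_\ell-f_\ell,\tilde w_\ell)+a(f_\ell,w_\ell)-a(f_\ell,y_\ell)+a(e_\ell,y_\ell).
$$
We estimate the first three terms by Lemma 3.1(c), Theorem 4.1 and Theorem 4.2, respectively. With $\theta\le\theta_0$, we obtain
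$$
\|w_\ell\|_A^2\le c\big(\eta_\ell+p^{-\theta}\|f_\ell\|_A\big)\|w_\ell\|_A+a(e_\ell,y_\ell).
$$
For $i<\ell$, we have $P_iy_\ell=-P_i\tilde w_\ell$. By Theorem 4.2 and Lemma 2.3, the functions $y_\ell$ therefore satisfy (5.2) with $\xi_\ell=cp^{-\theta}\|w_\ell\|_A$. Summing over $\ell$ and using (5.1), (5.3) and (5.4), we get $W^2\le c(\eta+p^{-\theta}\log p)W$. Thus
$$
(1-\eta^2)^{1/2}=\|e_{-1}\|_A\le c\eta+cp^{-\theta}\log p.
$$
There is a constant $p_0$ such that the last term is at most $1/2$ for $p\ge p_0$. For these degrees, $\eta\ge1/c$.

*Step 3: degrees $p<p_0$.* Now powers of $p$ are constants, and a standard argument applies, cf. [2]. Let $\tilde Q_\ell$ be the $L^2(\widehat\Omega)$-orthogonal projector onto $V_\ell$. Let $v_{\ell_0}=\tilde Q_{\ell_0}e$ and $v_\ell=(\tilde Q_\ell-\tilde Q_{\ell-1})e$ for $\ell>\ell_0$. Comparing $\tilde Q_{\ell_0}$ with $Q_{\ell_0}$ by means of (2.3) and (2.4), we see that $\|v_{\ell_0}\|_A\le c$.

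Let $\hat e_\nu$ be the sine coefficients of $e$, and $\lambda_\nu$ the moduli of their frequencies. We apply (2.2) with four derivatives to the part with $h_\ell\lambda_\nu\le1$ and obtain
$$
h_\ell^{-4}\|e-\tilde Q_\ell e\|^2\le c\sum_\nu\lambda_\nu^4\,\hat e_\nu^2\,\min\{h_\ell\lambda_\nu,(h_\ell\lambda_\nu)^{-1}\}^4.
$$
Summation and (2.4) give $\sum_\ell\|v_\ell\|_{X_\ell}^2\le c$. Lemma 3.1 implies $|a(e_\ell,v_\ell)|\le c\eta_\ell\|v_\ell\|_{X_\ell}$ and $\|z_\ell\|_{X_\ell}\le c\eta_\ell$ for $\ell>\ell_0$. With (5.1) and Lemma 2.3, we conclude that
$$
1=\sum_{\ell\ge\ell_0}a(e_\ell,v_\ell)+\sum_{i>\ell\ge\ell_0}a(z_i,v_\ell)\le c\eta.\qquad∎
$$

**Remark 5.1.** By induction over the levels, the iteration operator of the W-cycle lies between those of the two-grid method and of the V-cycle. So Theorem 5.1 and the lower bounds below hold for all three methods.

### 5.2 Dependence on the geometry

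Let $L\ge1$ and $P^\perp:=I-P_{L-1}$ on $V_L$. The two-grid method with one pre- and one post-smoothing step of the mass smoother alone has the contraction number $\rho_M=\|P^\perp\mathcal S_L^2P^\perp\|_A$.

**Theorem 5.2.** *Under the assumptions of Theorem 5.1, we have $\rho_H\ge\rho_M^2-cp^{-\theta_0}$, where $c$ does not depend on $\tau$.*

*Proof.* The iteration operator of the V-cycle is bounded from below by $\mathcal H_LP^\perp\mathcal H_L$. Hence $\rho_H\ge\|P^\perp\mathcal H_LP^\perp\|_A^2$. By Corollary 4.1, both $P^\perp\mathcal G_L^*$ and its adjoint $\mathcal G_LP^\perp$ differ from $P^\perp$ by at most $cp^{-\theta_0}$. Therefore
$$
\rho_H\ge\|P^\perp\mathcal S_LP^\perp\|_A^2-cp^{-\theta_0}. \tag{5.5}
$$
The statement follows from $\mathcal S_L\ge\mathcal S_L^2$. ∎

We now make the influence of the geometry explicit. Let $\underline s(x)$ and $\overline s(x)$ be the minimum and the maximum of $|\det\nabla\mathbf G(x)|\,|\nabla\mathbf G(x)^{-T}\xi|^4$ over $|\xi|=1$, and let
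$$
\kappa_{\mathbf G}:=\max_x\underline s(x)\big/\min_x\overline s(x).
$$
This number measures how much the size of the coefficients varies over the domain. A Gauss–Seidel sweep adapts to such variation through the diagonal of the matrix.

**Corollary 5.1.** *Let $\beta=0$, and let $ph_L$ be sufficiently small, depending on $\mathbf G$. For every $\tau$ satisfying (3.2),*
$$
1-\rho_H\le\frac{C_0\,d^3c_q^8}{\kappa_{\mathbf G}}+cp^{-\theta_0},
$$
*where $C_0$ is an absolute constant.*

*Proof.* Let $h=h_L$. An interior interval consisting of $2p+1$ coarse spans contains the supports of $3p+2$ fine B-splines and meets those of $3p+1$ coarse B-splines. So it supports a nonzero fine spline that is $L^2$-orthogonal to all coarse splines. This spline lies in $S^0$.

Given a point $x$, let $v$ be a tensor product of such splines, supported within distance $cph$ of $x$. On $S^0$, we have the inverse inequality $\|f''\|\le12h_{L,\min}^{-2}\|f\|$, see [13, Theorem 4.5]. Together with (2.2), it gives
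$$
h^{-2}\|v\|\le\|\nabla^2v\|\le12\,dc_q^2h^{-2}\|v\|.
$$
We freeze the coefficients of $b$ at $x$ and use Plancherel's theorem and Friedrichs' inequality. For small $ph$, this yields
$$
\tfrac12\,\underline s(x)\,h^{-4}\|v\|^2\le b(v,v)\le288\,d^2c_q^4\,\overline s(x)\,h^{-4}\|v\|^2.
$$
Since $l_L(v,v)=d\sigma\|v\|^2$, condition (3.2) forces $\tau\le288\,dc_q^4/\max\underline s$.

Now let $x$ minimize $\overline s$, and define $w\in V_L$ by $a(w,\varphi)=(v,\varphi)_{L^2(\widehat\Omega)}$ for all $\varphi\in V_L$. Then $w=P^\perp w$ and $\|w\|_A^2\ge\|v\|^4/b(v,v)$. By (3.1), we have $a((I-\mathcal S_L)w,w)\le\tau h^4\|v\|^2$. So
$$
1-\|P^\perp\mathcal S_LP^\perp\|_A\le\tau h^4\,\frac{b(v,v)}{\|v\|^2}\le\frac{288^2d^3c_q^8}{\kappa_{\mathbf G}},
$$
and (5.5) finishes the proof. ∎

**Remark 5.2.** For $d=2$ and $\varepsilon>0$, the conformal map $\mathbf G(z)=(z+\varepsilon(1+i))^2$ has $\kappa_{\mathbf G}=(1+1/\varepsilon)^2$. We choose first $\varepsilon$ small, then $p$ large, and then $L$ large. Corollary 5.1 shows that $\rho_H$ comes arbitrarily close to $1$, even on uniform grids and for every $\tau$ satisfying (3.2).

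## 6 Relation to the numerical experiments

We have not performed new experiments. Theorem 5.1 agrees with the iteration counts in [13, Tables 4 and 5], which were obtained for $p\le9$. Those experiments use tuned values of $\sigma$ and $\tau$, for which we have not verified (3.2).

Our exponents are small, and we have made no attempt to optimize the constants. The results therefore do not predict iteration counts. In particular, Theorem 5.2 and Corollary 5.1 are informative only for large $p$, and they do not contradict the gains observed for moderate degrees.

Theorem 4.1 also bears on how such experiments are set up. If the B-spline coefficients of an initial error $e$ are independent with mean zero and equal variance, then $\mathbb E\|e\|_{D_L}^2=\mathbb E\|e\|_A^2$. Hence
$$
\mathbb E\|(I-P_{L-1})e\|_A^2\le cp^{-2\theta_0}\,\mathbb E\|e\|_A^2.
$$
For large $p$, an exact coarse-grid correction removes almost all of the energy of such an error without any smoothing. So a random start and a fixed tolerance in the energy norm cannot, on their own, establish that a smoother is robust in the degree.
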